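# A Short Proof that RL in Latent MDPs is Tractable: Off-Policy Evaluation via One Context at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Latent Markov Decision Process (LMDP), each episode takes place in one of $M$ MDPs, and the agent is not told which. Kwon, Mannor, Caramanis and Efroni showed that, for constant $M$, their algorithm `LMDP-OMLE` learns a near-optimal policy from polynomially many episodes with no separation assumption. Their proof rests on a recursive expansion of the trajectory distribution and on a coverage coefficient for joint events at $2M-1$ time steps. We give a short, self-contained proof that needs neither. Its core is one inequality between seminorms, proved by induction, in which each step is a simulation argument inside a single ordinary MDP. For constant $M$ and horizon $H$, the resulting sample bound is smaller than the original by a factor of order $H^{2M-1}$.

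## 1 Introduction

Reinforcement Learning (RL) is best understood when the agent observes everything that affects its future. Often some relevant information, such as a user's type or a patient's condition, is fixed during an interaction but never shown. LMDPs [2] model this by drawing one of $M$ MDPs, the *context*, at the start of each episode. An optimal policy may then depend on the whole history.

With $S$ states, $A$ actions and constant $M$, learning an LMDP can require order $(SA)^M$ episodes [2]. Upper bounds were first obtained for well-separated contexts [2] and for contexts that share their transitions [3]. Kwon, Mannor, Caramanis and Efroni [1, Theorem 4.5] treated the general case. Let $d=2M-1$ and $H>2M$, with $M$ constant, and let $\Theta$ be the model class. Their theorem states that, with probability $1-\eta$, `LMDP-OMLE` returns an $\epsilon$-optimal policy within $K=O(MS^2H)\log(MSAH/\epsilon)$ iterations and order

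$$
\big(M^4S^6A^4H^7\log(MSAH/\epsilon)\big)^d\, M^4H^2\log(K|\Theta|/\eta)/\epsilon^2 \tag{1}
$$

episodes. We know of no other proof of this result. The corresponding argument for a single MDP is brief, which suggests a question:

> *Can the guarantee for LMDPs be obtained by repeating a single-MDP argument, one context at a time?*

We show that it can.

### 1.1 Technical Challenges

The heart of the theorem is an off-policy evaluation (OPE) bound: two models that nearly agree under a few test policies nearly agree under a target policy. Two obstacles account for most of the original proof.

**Challenge 1: Drifting Weights.** Contexts can be eliminated one by one, by subtracting what they have in common [3, 4]. When transitions differ, however, merely travelling to a state changes the weights of the contexts. The proof in [1] tracks this with two interlocking recursions (Appendix A.2 there). It expands the error over all sequences of checkpoints (Lemma A.1), and then expands each term over all subsets of those checkpoints (Appendix C.1).

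**Challenge 2: Coverage of Joint Events.** That expansion produces a coverage coefficient for events at $d$ time steps (Definition 4.1 there), whereas exploration improves the probability of travelling between two states. Connecting them takes a second coefficient (Definition A.2), a conversion through mixtures of policies (Lemma A.3), and a concentration bound for those mixtures (Lemma 5.2).

### 1.2 Overview of Our Contribution

Our proof uses none of the expansions or conversions just listed. Three choices remove them.

1. **The induction hypothesis compares two seminorms** on signed context weights. Eliminating a context leaves a difference of two vectors that tests can measure. One triangle inequality handles this difference, so nothing is expanded.
2. **One true context is fixed before each elimination**, and all weights are normalized by it. The error then satisfies a Bellman inequality in that MDP. Only its state-to-state probabilities need to be covered.
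3. **Each destination has its own covering policy.** No mixtures are formed, which also saves powers of $H$.

The algorithm, the reduction to memoryless policies, the smoothing and the doubling argument are due to [1]. So is the idea of subtracting a minimal ratio of visitation probabilities. We prove everything we use except Ville's maximal inequality.

The iteration count in [1] relies on a convention about time shifts, which we make explicit in Remark 4.4. With it we recover the whole theorem. Without it we still obtain (1) and $\epsilon$-optimality, but our iteration bound is larger by a factor $H$.

## 2 Preliminaries

**Definition 2.1 (LMDP).** An LMDP has finite state and action sets $\mathcal S,\mathcal A$, a finite reward set $\mathcal R\subset[-1,1]$, a horizon $H$, and a model $\theta=(w_m,T_m,R_m)_{m=1}^M$. An episode draws a hidden context $m$ with probability $w_m$, and a state $s_1\sim T_m(\cdot\mid\emptyset)$. At time $t\in[H]$ the agent picks $a_t$. It then sees independent draws $r_t\sim R_m(\cdot\mid s_t,a_t)$ and $s_{t+1}\sim T_m(\cdot\mid s_t,a_t)$, except that $s_{H+1}=\emptyset$.

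The true model $\theta^*$ lies in a known finite class $\Theta$. A policy maps each history $h=(s_1,a_1,r_1,\dots,s_t)$ to a distribution on actions. Policies with a private random seed are included, by averaging over the seed given the history. A policy is *memoryless* if it depends only on $(t,s_t)$. The policy $\mathrm{Unif}$ always acts uniformly at random.

**Notation.** Put $d=2M-1$. Let $V^\pi_\theta$ be the expected total reward, and let $\mathrm{TV}^\pi(\theta,\theta')$ be the total variation distance between the two trajectory laws under $\pi$. Then $|V^\pi_\theta-V^\pi_{\theta'}|\le 2H\,\mathrm{TV}^\pi(\theta,\theta')$.

A *node* is a pair $(t,s)\in[H]\times\mathcal S$ or the terminal node $(H+1,\emptyset)$. An *edge*, always written $e=(v,a,r,v')$, joins a node $v$ to a node $v'$ one step later. If $h$ ends at $v$, then $he$ is the extended history.

We write $P_m^\pi(\cdot\mid h)$ for the law of the episode continued from $h$ in context $m$. This is defined even if $h$ has probability zero. In particular, $P_m^\pi(v\mid h)$ is the probability of visiting $v$. For a memoryless policy we replace $h$ by its last node.

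**Smoothing.** The *$\gamma$-smoothing* $\bar\theta$ of a model $\theta$ replaces each $T_m(\cdot\mid s,a)$ by $(1-\gamma)T_m(\cdot\mid s,a)+\gamma/S$. For every policy $\pi$,

$$
\mathrm{TV}^\pi(\theta,\bar\theta)\le H\gamma,
\qquad
P^\pi_m(v\mid h)\ge\gamma/S\quad\text{in }\bar\theta\text{, for every node }v\text{ later than }h. \tag{2}
$$

The first bound follows by coupling the transitions. The second follows by considering the last transition before $v$.

## 3 New Perspective on OPE: Seminorms on Signed Weights

Fix any two models $\bar\theta$ and $\theta$. Number the contexts of $\bar\theta$ by $1,\dots,M$ and those of $\theta$ by $M+1,\dots,2M$. Let $P^\pi(\cdot\mid h)\in\mathbb R^{2M}$ collect the probabilities in all these contexts. Similarly, let $p(e)\in\mathbb R^{2M}$ collect the probabilities of $(r,v')$ given $(v,a)$. Products of vectors are coordinatewise.

For $c\in\mathbb R^{2M}$, define the seminorm

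$$
\|c\|_{h,\pi}=\sum_{\omega}\big|\langle c,P^\pi(\omega\mid h)\rangle\big|,
$$

where $\omega$ ranges over the continuations of $h$ to the end of the episode. Three properties are immediate.

- **(P1)** $\|c\|_{h,\pi}\ge|\langle c,\mathbf 1\rangle|$. Equality holds if $c\ge0$, if $c\le 0$, or if $h$ ends at the terminal node.
- **(P2)** If $h$ ends at a nonterminal node $v$, then $\|c\|_{h,\pi}=\sum_{e\text{ from }v}\pi(a\mid h)\,\|c\,p(e)\|_{he,\pi}$.
- **(P3)** $2\,\mathrm{TV}^\pi(\bar\theta,\theta)=\sum_s\|c^s\|_{(1,s),\pi}$, where $c^s_j=\pm w_jT_j(s\mid\emptyset)$, with the plus sign exactly for $j\le M$.

For intuition, suppose $S=1$. Write $c\,p(e)=\lambda_e c+g_e$, where $\lambda_e$ is the least $p_j(e)$ with $c_j\ne0$. The first term carries the same vector $c$ to the next time step. The remainder $g_e$ keeps the signs of $c$ and has lost a context. After at most $2M-1$ such losses, (P1) applies. This is the mechanism of [3].

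With several states, a test arrives at a node $v$ with weights $c\mu_v$, where $\mu_v$ is its vector of visitation probabilities. We therefore carry forward $c\mu_v/\mu_{v,m}$ for one fixed context $m$. The $m$-th coordinate of this vector never changes, which forces $\lambda_e\le p_m(e)$. The remainders then accumulate along a trajectory of the single MDP $m$, as in the simulation lemma [5].

## 4 Exploration in LMDPs via Pairwise Coverage

### 4.1 Off-Policy Evaluation in LMDPs

We use the segmented policies of [1]. For memoryless $\psi$ and $\nu$, a checkpoint $\tau\in[H]$ and a bit $z$, the policy $\psi\circ_{(\tau,z)}\nu$ follows $\psi$ through time $\tau$ and $\nu$ afterwards. If $z=1$, its action at time $\tau$ is uniform instead. This policy is again memoryless.

**Definition 4.1 (Cover).** A *cover of width $n$* is a family of nonempty sets $\Psi_{t,t'}$, for $1\le t\le t'\le H+1$, each containing at most $n$ memoryless policies. It *covers $\pi$ in $\bar\theta$ with factor $C\ge1$* if

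$$
P^\pi_m(v\mid h)\le C\max_{\psi\in\Psi_{t,t'}}P^\psi_m(v\mid u)
$$

for every context $m$ of $\bar\theta$, every history $h$ ending at a node $u$ at time $t$, and every node $v$ at time $t'$. The condition is automatic when $t'\in\{t,H+1\}$.

A cover determines lists of *tests*. Put $\mathcal N_0(t)=\mathcal N_k(H+1)=(\mathrm{Unif})$, and otherwise

$$
\mathcal N_k(t)=\big(\psi\circ_{(\tau,z)}\nu\;:\;t\le\tau\le H,\ z\in\{0,1\},\ \psi\in\Psi_{t,\tau+1-z},\ \nu\in\mathcal N_{k-1}(\tau+1)\big).
$$

Different choices count as different entries. The list $\mathcal N=\mathcal N_d(1)$ has at most $(2Hn)^d$ entries.

**Lemma 4.2 (OPE from a Cover).** *Let $\bar\theta$ have positive transition probabilities, and suppose a cover covers $\pi$ in $\bar\theta$ with factor $C$. Then every model $\theta$ satisfies*

$$
\mathrm{TV}^\pi(\bar\theta,\theta)\le(2CA)^d\sum_{\nu\in\mathcal N}\mathrm{TV}^\nu(\bar\theta,\theta).
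$$

No coverage is required in $\theta$. The proof is in Appendix A.1.

### 4.2 Sufficiency of Memoryless Policies

In one MDP, the best way to reach a node is memoryless. Lemma 4.2 therefore gives the following sharper form of [1, Lemma 4.4], proved in Appendix A.2.

**Lemma 4.3 (Memoryless Policies Suffice).** *For all models $\bar\theta,\theta$ and every policy $\pi$,*

$$
\mathrm{TV}^\pi(\bar\theta,\theta)\le(4MSAH)^d\max_{\psi\text{ memoryless}}\mathrm{TV}^\psi(\bar\theta,\theta).
$$

### 4.3 The `LMDP-OMLE` Algorithm

The *confidence set* $\mathcal C$ consists of the models in $\Theta$ whose log-likelihood on all episodes so far is within $\beta$ of the maximum. A memoryless policy $\pi$ has $H$ *time shifts*, including itself. The $i$-th shift acts at time $t$ as $\pi$ does at time $t+i$ modulo $H$.

> **Algorithm 1: `LMDP-OMLE` [1].** Input: $n_{\rm test}$, $\epsilon_{\rm test}$, $\beta$.
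>
> 1. Start a list of stored policies with $\mathrm{Unif}$, and run $\mathrm{Unif}$ for $n_{\rm test}$ episodes.
> 2. For $k=1,2,\dots$, as long as some memoryless $\pi^k$ and some $\theta_1,\theta_2\in\mathcal C$ satisfy $\mathrm{TV}^{\pi^k}(\theta_1,\theta_2)>4\epsilon_{\rm test}$:
>    - Store $\pi^k$ with its time shifts.
>    - Take every tuple $(\psi_0,\dots,\psi_{d-1})$ of stored entries that includes a new one, and set $\psi_d=\mathrm{Unif}$. For all $q\in[d]$, $1\le\tau_1<\dots<\tau_q\le H$ and $z\in\{0,1\}^q$, run $\psi_0\circ_{(\tau_1,z_1)}\cdots\circ_{(\tau_q,z_q)}\psi_q$ for $n_{\rm test}$ episodes.
>    - Update $\mathcal C$.
> 3. Return an optimal policy of any model in $\mathcal C$.

**Remark 4.4 (Why time shifts?).** The analysis in [1] lets a segment replay a stored policy at its original times (Section 4.2 there). It also treats the coverage available to a segment as independent of its starting time (Appendix D.1). Storing the shifts makes both statements true, although the pseudocode in [1] does not list them. Without shifts, the doubling lemma of [1] ranges over order $MS^2H^2$ quantities rather than $MS^2H$. We analyze both readings.

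For $\epsilon,\eta\in(0,1)$, put $D=(4A)^d$ and $Q=(2HMS^2)^d$, and choose

$$
\epsilon_{\rm test}=\frac{\epsilon}{16H(4MSAH)^d},\qquad
\gamma=\frac{\epsilon_{\rm test}}{2HDQ},\qquad
L=\lceil\log_2(S/\gamma)\rceil,
$$

$$
K=MS^2HL,\qquad
\beta=\log(K|\Theta|/\eta),\qquad
n_{\rm test}=\lceil 3\beta D^2Q/\epsilon_{\rm test}^2\rceil .
$$

**Theorem 4.5 (Sample Complexity of `LMDP-OMLE`).** *With probability at least $1-\eta$, however the policies $\pi^k$ are selected, Algorithm 1 stops after fewer than $K$ iterations, returns an $\epsilon$-optimal policy, and uses at most*

$$
N=769\,\big(1024\,M^4S^6A^4H^6L\big)^d\,H^2\log(K|\Theta|/\eta)/\epsilon^2
$$

*episodes. If time shifts are not stored, the same holds with the same parameters and the same $N$, except that the iteration bound is $HK$.*

Here $L=O(M\log(MSAH/\epsilon))$. For constant $M$, as assumed in [1], $K$ is the iteration bound stated there, and $N$ is smaller than (1) by a factor of order $H^d$. For any $M<H/2$, the spare $H$ absorbs the factor $M$ in $L$. So $N$ is at most (1) times the $d$-th power of an absolute constant.

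## 5 Proof of the Main Theorem

We need the standard guarantee for maximum likelihood [6, 7], proved in Appendix B.

**Lemma 5.1 (Confidence Sets).** *Let $\nu_i$ be the policy used in episode $i$. With probability at least $1-\eta$, at all times $\theta^*\in\mathcal C$, and every $\theta\in\mathcal C$ satisfies $\sum_i\mathrm{TV}^{\nu_i}(\theta^*,\theta)^2\le3\beta$. The sum is over the episodes so far.*

We work on this event. Let $\bar\theta$ be the $\gamma$-smoothing of $\theta^*$, and let $G_k$ be the set of policies stored in iterations $1,\dots,k$. For a context $m$ of $\bar\theta$ and nonterminal nodes $u,v$ with $v$ later than $u$, define

$$
\phi_k(m,u,v)=\max_{\psi\in G_k}P_m^\psi(v\mid u).
$$

These numbers are nondecreasing in $k$, and they lie in $[\gamma/S,1]$ by (2).

**Lemma 5.2 (Doubling).** *If iteration $k\ge2$ takes place, then $\phi_k(m,u,v)>2\phi_{k-1}(m,u,v)$ for some $(m,u,v)$.*

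*Proof.* Suppose not. For $t<t'\le H$, let $\Psi_{t,t'}\subseteq G_{k-1}$ consist of one policy attaining $\phi_{k-1}(m,u,v)$ for each $m$ and each pair of nodes at times $t,t'$. Let the remaining sets be $\{\pi^1\}$. This cover has width $MS^2$. Since $\pi^k$ is memoryless, $P_m^{\pi^k}(v\mid h)\le\phi_k(m,u,v)\le2\phi_{k-1}(m,u,v)$ whenever $h$ ends at $u$. So it covers $\pi^k$ in $\bar\theta$ with factor $2$.

Each of the at most $Q$ entries of $\mathcal N$ received its own batch of episodes before iteration $k$. Indeed, an entry either has $d$ checkpoints or has its last checkpoint at $H$. In the second case we pad its tuple of policies with $\pi^1$. Distinct entries then give distinct choices of policies, checkpoints and bits in step 2. Each choice was run when the newest policy in its tuple was stored.

Let $\theta$ lie in $\mathcal C$ at the start of iteration $k$. By (2), Lemma 4.2, Cauchy–Schwarz and Lemma 5.1,

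$$
\mathrm{TV}^{\pi^k}(\theta^*,\theta)
\le H\gamma+D\sum_{\nu\in\mathcal N}\big(\mathrm{TV}^\nu(\theta^*,\theta)+H\gamma\big)
\le D\sqrt{3\beta Q/n_{\rm test}}+2HDQ\gamma
\le2\epsilon_{\rm test}.
$$

Any two models in $\mathcal C$ are thus within $4\epsilon_{\rm test}$ under $\pi^k$, contradicting the choice of $\pi^k$. $\square$

*Proof of Theorem 4.5.*

**Iterations.** Each $\phi_k(m,u,v)$ can double at most $L$ times. The transitions do not depend on time and $G_k$ is closed under shifts, so $\phi_k$ depends on the two times only through their difference. Hence there are at most $1+MS^2(H-1)L<K$ iterations. Without shifts, there are at most $1+MS^2\binom H2L<HK$.

**Episodes.** In both cases the stored list has at most $HK$ entries. Each $d$-tuple of entries is used in at most one iteration, with at most $(2H)^d$ choices of checkpoints and bits. Charge the initial batch to the all-$\mathrm{Unif}$ tuple, which step 2 never uses. The number of episodes is then at most $(2H^2K)^d\,n_{\rm test}$. This is at most $N$, because

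$$
n_{\rm test}\le769\,(512\,M^3S^4A^4H^3)^d\,H^2\beta/\epsilon^2 .
$$

**Optimality.** At termination, both $\theta^*$ and the selected model $\theta$ lie in $\mathcal C$. They are therefore within $4\epsilon_{\rm test}$ under every memoryless policy. Lemma 4.3 gives $\mathrm{TV}^\pi(\theta^*,\theta)\le\epsilon/(4H)$ for every $\pi$. All values in the two models then differ by at most $\epsilon/2$, so an optimal policy of $\theta$ is $\epsilon$-optimal in $\theta^*$. $\square$

## 6 Additional Related Work

**Eliminating Mixture Components.** Chen and Moitra [4, Lemma 5.5] used induction to show that low-order moments control the distance between mixtures of product distributions. Kwon, Efroni, Caramanis and Mannor [3] adapted this to contexts with common transitions. Feng, Fu, Yang and Zhang [8] turned the recursion into an explicit coupling of product mixtures. Lemma 4.2 carries this inductive style over to context-dependent transitions. Its coefficient $\lambda_e$ is a renormalized form of the minimal ratio in [1, Appendix A.2].

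**Exploration and Coverage.** Likelihood-based confidence sets are the basis of `OMLE` [9]. Xie et al. [10] showed how the existence of good coverage enables online exploration in MDPs. Chen et al. [11] obtain sharper guarantees for LMDPs whose contexts are separated.

## 7 Conclusion and Future Work

The guarantee for `LMDP-OMLE` follows from one induction used twice, first to bound the number of iterations and then to pass from memoryless policies to all policies. We leave two questions open.

**The Exponent.** Our bound is still far from the lower bound of order $(SA)^M$. A stopping rule that pays for Lemma 4.2 only once should narrow the gap.

**Iterations without Shifts.** We do not know whether the extra factor $H$ in the iteration count is necessary when time shifts are not stored.

## References

[1] J. Kwon, S. Mannor, C. Caramanis and Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. *NeurIPS*, 2024. Numbering refers to arXiv:2406.01389.

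[2] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.

[3] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. *ICML*, 2023. arXiv:2210.02594.

[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019. arXiv:1803.06521.

[5] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[6] T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

[7] A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

[8] W. Feng, Y. Fu, M. Yang and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

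[9] Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

[10] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[11] F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. *COLT*, 2024.

[12] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.2

For a node $u$ at time $t$, define the seminorm $E_k(u,c)=\sum_{\nu\in\mathcal N_k(t)}\|c\|_{u,\nu}$. By (P1), $E_k(u,c)\ge|\langle c,\mathbf 1\rangle|$.

**Claim.** *Suppose $c$ has at most $k+1$ nonzero entries and $c_j\le0$ for all $j>M$. Then, for every history $h$ with last node $u$,*

$$
\|c\|_{h,\pi}\le(2CA)^kE_k(u,c).
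$$

The lemma follows from (P3), by taking $k=d$ and $c=c^s$ and summing over $s$.

We prove the claim by induction on $k$. If $k=0$, if $c\le0$, or if $u$ is terminal, it follows from (P1). Otherwise fix $m$ with $c_m>0$, which is necessarily a context of $\bar\theta$. Let $t$ be the time of $u$, and put $B=(2CA)^{k-1}$.

Below, $v$ ranges over $u$ and all later nodes. For $v$ at time $t'$, choose $\psi_v\in\Psi_{t,t'}$ maximizing $P_m^{\psi}(v\mid u)$, and set

$$
\mu_v=P^{\psi_v}(v\mid u)\in\mathbb R^{2M},\qquad b_v=c\,\mu_v/\mu_{v,m}.
$$

The denominator is positive by the assumption on $\bar\theta$. Every $b_v$ has $m$-th entry $c_m$. Moreover, $b_v=c$ when $v=u$ or $v$ is terminal.

**Step 1: Eliminate a context.** For an edge $e=(v,a,r,v')$, write

$$
b_v\,p(e)=\lambda_e\,b_{v'}+g_e,
\qquad
\lambda_e=\min_{j:\ b_{v',j}\ne0}\frac{b_{v,j}\,p_j(e)}{b_{v',j}}.
$$

All these ratios are nonnegative, and the one for $j=m$ equals $p_m(e)$. Thus $0\le\lambda_e\le p_m(e)$.

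Each entry of $g_e$ is a nonnegative multiple of the corresponding entry of $c$. At a minimizing index $j$, we have $g_{e,j}=0$ although $c_j\ne0$. So the induction hypothesis applies to $g_e$. For every history $h'$ ending at $v$,

$$
\|g_e\|_{h'e,\pi}\le B\,E_{k-1}(v',g_e)\le B\,E_{k-1}\big(v',b_v\,p(e)\big)+B\,p_m(e)\,E_{k-1}(v',b_{v'}).
$$

**Step 2: Unroll in context $m$.** For $h'$ ending at $v$, put $\Phi(h')=\|b_v\|_{h',\pi}$. For nonterminal $v$, (P2), Step 1 and $\pi(a\mid h')\le1$ give

$$
\Phi(h')\le B\sum_{e\text{ from }v}E_{k-1}\big(v',b_v\,p(e)\big)
+\sum_{e\text{ from }v}\pi(a\mid h')\,p_m(e)\,\Big[\Phi(h'e)+B\,E_{k-1}(v',b_{v'})\Big].
$$

The weights $\pi(a\mid h')\,p_m(e)$ are the law of the next edge in context $m$. Iterate from $h$, where $\Phi=\|c\|_{h,\pi}$, to the end of the episode, where $\Phi=|\langle c,\mathbf 1\rangle|$. This gives

$$
\|c\|_{h,\pi}\le|\langle c,\mathbf 1\rangle|
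+B\sum_eP_m^\pi(v\mid h)\,E_{k-1}\big(v',b_v\,p(e)\big)
+B\sum_{v\ne u}P_m^\pi(v\mid h)\,E_{k-1}(v,b_v).
$$

Coverage says $P_m^\pi(v\mid h)\le C\mu_{v,m}$, which cancels the denominator of $b_v$:

$$
\|c\|_{h,\pi}\le|\langle c,\mathbf 1\rangle|
+BC\Big[\sum_eE_{k-1}\big(v',c\,\mu_v\,p(e)\big)+\sum_{v\ne u}E_{k-1}(v,c\,\mu_v)\Big]. \tag{3}
$$

**Step 3: Recognize the tests.** Let $\psi,\nu$ be memoryless and let $t\le\tau\le H$. Merging terms inside the absolute value can only decrease the sum defining the seminorm. Merging the continuations of $u$ that agree from time $\tau$ on gives

$$
\sum_{e\text{ from time }\tau}\big\|c\,P^\psi(v\mid u)\,p(e)\big\|_{v',\nu}\le A\,\|c\|_{u,\;\psi\circ_{(\tau,1)}\nu},
$$

where $A$ accounts for the uniform action. Merging those that agree from time $\tau+1$ on gives

$$
\sum_{v\text{ at time }\tau+1}\big\|c\,P^\psi(v\mid u)\big\|_{v,\nu}\le\|c\|_{u,\;\psi\circ_{(\tau,0)}\nu}.
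$$

Sum the first inequality over $\psi\in\Psi_{t,\tau}$ and the second over $\psi\in\Psi_{t,\tau+1}$. Then sum both over $\nu\in\mathcal N_{k-1}(\tau+1)$ and over $\tau$. The left sides contain every term of the bracket in (3), and the right sides total at most $A\,E_k(u,c)$. Therefore

$$
\|c\|_{h,\pi}\le(1+BCA)\,E_k(u,c)\le(2CA)^kE_k(u,c).\qquad\square
$$

### A.2 Proof of Lemma 4.3

By (2), letting $\gamma\to0$, we may assume that $\bar\theta$ has positive transition probabilities. For each context $m$ of $\bar\theta$ and each node $v$, backward dynamic programming gives a memoryless policy that maximizes the probability of visiting $v$ in MDP $m$. It does so among all policies and from all earlier nodes simultaneously.

Let $\Psi_{t,t'}$ consist of these policies for all $m$ and all $v$ at time $t'$. This cover has width $MS$ and covers every $\pi$ with factor $1$. It has at most $(2HMS)^d$ tests, all memoryless. Lemma 4.2 gives the bound with constant $(2A)^d(2HMS)^d=(4MSAH)^d$. $\square$

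## Appendix B: Proof of Lemma 5.1

Ville's inequality [12] states that a nonnegative supermartingale starting at $1$ ever exceeds $x>0$ with probability at most $1/x$.

Fix $\theta\in\Theta$. Let $Z_i$ be the likelihood ratio of $\theta$ to $\theta^*$ on episode $i$, and let $\delta_i=\mathrm{TV}^{\nu_i}(\theta^*,\theta)$. For two distributions $f,g$ at total variation distance $\delta$, Cauchy–Schwarz gives

$$
\sum\sqrt{fg}\le\Big(\sum\min(f,g)\Big)^{1/2}\Big(\sum\max(f,g)\Big)^{1/2}=\sqrt{1-\delta^2}\le e^{-\delta^2/2}.
$$

Conditionally on the past and on $\nu_i$, we thus have $\mathbb E Z_i\le1$ and $\mathbb E\sqrt{Z_i}\le e^{-\delta_i^2/2}$. Hence $\prod_iZ_i$ and $\prod_i\sqrt{Z_i}\,e^{\delta_i^2/2}$ are nonnegative supermartingales. With probability at least $1-2|\Theta|e^{-\beta}\ge1-\eta$, both stay at most $e^\beta$ for all $\theta$ and at all times.

The first bound says that $\theta^*\in\mathcal C$. If $\theta\in\mathcal C$, then $\prod_iZ_i\ge e^{-\beta}$, so the second bound gives $\sum_i\delta_i^2\le3\beta$. $\square$
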